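# THE COST OF RESTRICTING THE PARAMETER SET OF THE PASCOLETTI–SERAFINI SCALARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two objectives, two scalar problems determine a segment of Pascoletti–Serafini parameters that reaches the whole efficient set. We determine the cost of the corresponding restriction for a fixed number $m\ge3$ of objectives. The ordering cone is any fixed closed pointed convex cone with nonempty interior, the direction lies in its interior, and a bound on the projected image set is given. The task is to find a parameter set inside the convex hull of the projected efficient set that reaches every image point up to $\varepsilon$-dominance. For deterministic methods that obtain one global minimizer per scalar problem, the optimal worst-case number of scalar problems is $\Theta(\varepsilon^{-(m-2)/2})$ for convex problems and $\Theta(\varepsilon^{-(m-2)})$ in general. Thus exactly one dimension can be saved compared with approximating the efficient set itself. We also show that the biobjective rule extends to all convex problems if and only if the extreme rays of the dual cone are dense in its boundary. For linear problems with three objectives, a running time polynomial in the input size and $\log(1/\varepsilon)$ is impossible unless P = NP.

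**Key words.** vector optimization, scalarization approaches, parameter set, individual minima, lower bounds

**AMS subject classifications.** 90C29, 90C60, 52A27

## 1. Introduction.

Many methods in multiobjective optimization approximate the efficient set by solving a parameter dependent scalar problem repeatedly. Before the parameters can be distributed, one has to know where they should lie. If the parameter set is too small, trade-offs are lost. If it is too large, solver calls are spent on parameters that yield nothing new.

For the scalarization of Pascoletti and Serafini [15], Eichfelder [8, Theorem 3.3] settled this question for two objectives. One minimizes the two functionals generating the dual cone and projects the two image points onto the parameter line. The segment between them suffices. For three objectives the analogous triangle is already too small for a ball [8, Example 3.4]; see also [4]. In [8] the parameters are therefore taken from a box around the projection of the whole image set. Because of dominated points, this box can be arbitrarily larger than necessary.

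Several related approaches are known for the natural ordering. The simplex of the individual minima is enlarged in [10], and other anchor points are proposed in [9]. Subproblems with fewer objectives describe the efficient sets of convex problems [17], are used to trace the boundary of the Pareto surface [12], and determine the nadir point [7]. These results suggest that finding the extent of the efficient set is a problem of one dimension less. However, a general ordering cone has no such subproblems. Even for the natural ordering they do not determine the convex hull of the projected efficient set of a nonconvex problem (Example 4.1).

We prove that one dimension can nevertheless be saved for every ordering cone with nonempty interior, and no more than one. In the worst case, an approximation of the efficient set with accuracy $\varepsilon$ has of order $\varepsilon^{-(m-1)}$ points (compare [13]). For convex problems, where convex combinations may be used, the order is $\varepsilon^{-(m-1)/2}$ [1, 3, 6]. We obtain matching upper and lower bounds for the parameter set, with $m-1$ replaced by $m-2$ in both exponents. The lower bounds allow arbitrary scalarizations, each returning one point. For convex problems, and for finitely generated cones, they persist even if the parameter set may be too large by any fixed factor.

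Section 2 fixes the model and states the main theorem. Sections 3 and 4 contain the algorithms for convex and nonconvex problems. In section 3 we also characterize the cones for which the rule of [8, Theorem 3.3] holds for all convex problems; the ice-cream cone is one of them. The lower bounds are proved in section 5, and section 6 lists what remains open.

## 2. Basic notations and concepts.

We consider $\min_K f(x)$ subject to $x\in\Omega$. We write $Y:=f(\Omega)\subset\mathbb R^m$ and $d:=m-1$, and $y'\le_K y$ means $y-y'\in K$.

*Assumption* 1. The set $Y$ is nonempty and compact, $m\ge2$, $K$ is a closed pointed convex cone, and $r\in\operatorname{int}K$.

A point $y\in Y$ is *efficient* if no other $y'\in Y$ satisfies $y'\le_K y$. We say that $y'$ *$\varepsilon$-dominates* $y$ if $y'\le_K y+\varepsilon r$. The problem is *convex* if $Y+K$ is convex. The scalarization is

$$(\mathrm{SP}(a))\qquad \min t\quad\text{subject to}\quad a+t\,r-f(x)\in K,\quad x\in\Omega,\quad t\in\mathbb R,$$

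with $a$ in a hyperplane $H$ transversal to $r$. All such hyperplanes are equivalent by projection along $r$. We take $H=\{y\mid b^\top y=0\}$ with $b\in\operatorname{int}K^*$ and $b^\top r=1$.

Identify $H$ with $\mathbb R^d$ and write $y=(\pi y,t(y))$, where $t(y)=b^\top y$ and $\pi y=y-t(y)r$. Define

$$\ell_w(y):=t(y)-w^\top\pi y,\qquad B:=\{w\in\mathbb R^d\mid \ell_w\in K^*\},\qquad \gamma(a):=\max_{w\in B}w^\top a .$$

The weight set $B$ is compact and convex, $0\in\operatorname{int}B$, and $K=\{(a,t)\mid t\ge\gamma(a)\}$. We scale the coordinates of $H$ so that, with the Euclidean norm and some $\kappa\in\,]0,1]$,

$$\kappa\|a\|\le\gamma(a)\le\|a\| .$$

Thus $B$ lies between the balls of radii $\kappa$ and $1$ around the origin.

*Assumption* 2. Assumption 1 holds, and $\|\pi y\|\le1$ for all $y\in Y$.

Any known bound $R$, for instance one derived from the box in [8], can be used instead of 1; then $\varepsilon$ is replaced by $\varepsilon/R$ below. Assumption 2 is in force except in section 3.1, Example 4.1, and section 5.2, where Assumption 1 suffices. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $m$, $K$, $r$, and the chosen coordinates.

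The minimal value of $(\mathrm{SP}(a))$ is

$$\tau(a)=\min_{y\in Y}\big[t(y)+\gamma(a-\pi y)\big].$$

We say that $y\in Y$ *solves* $(\mathrm{SP}(a))$ if it attains this minimum, i.e., if $y\le_K(a,\tau(a))$. Since $t$ is positive on $K\setminus\{0\}$, one further problem,

$$\min t(y)\quad\text{subject to}\quad y\in Y,\quad y\le_K(a,\tau(a)),\tag{2.1}$$

yields an efficient point that solves $(\mathrm{SP}(a))$.

LEMMA 2.1.

(a) *We have $\tau(a')\le\tau(a)+\gamma(a'-a)$ for all $a,a'$. In particular, $\tau$ is 1-Lipschitz.*

(b) *We have $\tau(\pi y)\le t(y)$ for $y\in Y$, with equality if $y$ is efficient.*

(c) *If $y$ solves $(\mathrm{SP}(u))$ and $a$ lies on the segment $[\pi y,u]$, then $\tau(a)=t(y)+\gamma(a-\pi y)$ and $\tau(u)=\tau(a)+\gamma(u-a)$.*

(d) *The boundary in $\mathbb R^d$ of a compact convex subset of the unit ball can be covered by $O(\delta^{-(d-1)})$ balls of radius $\delta$, for $0<\delta\le2$.*

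*Proof.* Parts (a) and (b) follow from the definitions and the sublinearity of $\gamma$. For (c), note that
$$\tau(u)\le\tau(a)+\gamma(u-a)\le t(y)+\gamma(a-\pi y)+\gamma(u-a)=\tau(u).$$
For (d), the metric projection onto the set is 1-Lipschitz and maps the unit sphere onto its boundary. ∎

Let $P$ denote the image of the efficient set under $\pi$.

DEFINITION 2.2. *Let $\varepsilon,\lambda\ge0$, and let $C\subset\mathbb R^d$ be compact.*

(a) *$C$ is $\varepsilon$-sufficient if every $y\in Y$ is $\varepsilon$-dominated by $(c,\tau(c))$ for some $c\in C$, i.e.,*
$$\tau(c)+\gamma(\pi y-c)\le t(y)+\varepsilon.\tag{2.2}$$

(b) *$C$ is weakly $\varepsilon$-sufficient if every $y\in Y$ is $\varepsilon$-dominated by some point that solves $(\mathrm{SP}(c))$ for some $c\in C$.*

(c) *$C$ has excess at most $\lambda$ if $\operatorname{dist}(c,\operatorname{conv}P)\le\lambda\operatorname{diam}P$ for all $c\in C$.*

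Under (2.2), every solution of $(\mathrm{SP}(c))$ $\varepsilon$-dominates $y$, so (a) implies (b). For $\varepsilon=0$ and efficient $y$, condition (2.2) forces $c=\pi y$. As every point of $Y$ lies above an efficient point, $C$ is 0-sufficient if and only if $P\subset C$. For $m=2$ the set $\operatorname{conv}P$ is the segment of [8, Theorem 3.3], provided the two individual minima are chosen efficient.

A *call* specifies a lower semicontinuous function $\varphi\colon\mathbb R^m\to\mathbb R\cup\{+\infty\}$. It returns one global minimizer of $\varphi$ on $Y$, or reports that $\varphi=+\infty$ on $Y$. Every scalar problem used below is a call. A *method* is a deterministic procedure that knows $K$, $r$, and $\varepsilon$ and learns about $Y$ only through adaptively chosen calls. It has to be correct whichever minimizers are returned.

THEOREM 2.3. *Let $m\ge3$, $K$, and $r$ be fixed, and let Assumption 2 hold. As $\varepsilon\to0$, the smallest worst-case number of calls with which a method can return an $\varepsilon$-sufficient set of excess $0$ is*
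$$\Theta\big(\varepsilon^{-(m-2)/2}\big)\ \text{ for convex problems},\qquad \Theta\big(\varepsilon^{-(m-2)}\big)\ \text{ for general problems}.$$
*Both orders are unchanged if only weak $\varepsilon$-sufficiency is required. If any fixed excess $\lambda$ is allowed, the first order is unchanged, and so is the second if $K$ is finitely generated.*

This follows from Theorems 3.4, 4.3, and 5.1.

## 3. Convex problems.

**3.1. Boundary weights.** Let $\psi(w):=\min_{y\in Y}\ell_w(y)$. This function is concave and continuous. For a convex problem we have $\operatorname{conv}Y\subset Y+K$, so $Y$ may be replaced by $\operatorname{conv}Y$ in the definition of $\tau$. The minimax theorem then gives

$$\tau(a)=\max_{w\in B}\big[\psi(w)+w^\top a\big].\tag{3.1}$$

We first show that only the weights on the boundary of $B$ have to be controlled.

THEOREM 3.1. *Let the problem be convex, let $\varepsilon\ge0$, and let $A\subset Y$ be compact with*
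$$\min_{y\in A}\ell_w(y)\le\psi(w)+\varepsilon\quad\text{for all }w\in\partial B.$$
*Then $C:=\operatorname{conv}\pi(A)$ is $\varepsilon$-sufficient.*

*Proof.* Set $\sigma(z):=\max_{c\in C}z^\top c$. We claim that

$$\psi(v)-\psi(w)\le\sigma(w-v)+\varepsilon\quad\text{for all }v,w\in B.\tag{3.2}$$

If $w\in\partial B$, choose $y\in A$ with $\ell_w(y)\le\psi(w)+\varepsilon$. Then
$$\psi(v)\le\ell_v(y)=\ell_w(y)+(w-v)^\top\pi y\le\psi(w)+\varepsilon+\sigma(w-v).$$
In general, write $w=v+\theta(\bar w-v)$ with $\bar w\in\partial B$ and $\theta\in[0,1]$. The concavity of $\psi$ and the homogeneity of $\sigma$ give
$$\psi(v)-\psi(w)\le\theta\big(\psi(v)-\psi(\bar w)\big)\le\sigma(w-v)+\theta\varepsilon.$$
This proves (3.2).

By (3.1), the minimax theorem on $C\times(B\times B)$, and (3.2), every $a\in\mathbb R^d$ satisfies
$$\begin{aligned}\min_{c\in C}\big[\tau(c)+\gamma(a-c)\big]&=\min_{c\in C}\max_{v,w\in B}\big[\psi(v)+v^\top c+w^\top(a-c)\big]\\&=\max_{v,w\in B}\big[\psi(v)+w^\top a-\sigma(w-v)\big]\le\tau(a)+\varepsilon.\end{aligned}$$
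For $a=\pi y$ we obtain (2.2) from Lemma 2.1(b). ∎

The generators of $K^*$ correspond to the set $\operatorname{ext}B$ of extreme points of $B$. The rule of [8, Theorem 3.3] therefore has a meaning for every cone, and we can say exactly when it is valid.

THEOREM 3.2.

(a) *Let $\operatorname{ext}B$ be dense in $\partial B$. For a convex problem, choose any minimizer $y^w$ of $\ell_w$ on $Y$ for each $w\in\operatorname{ext}B$. Then $P$ lies in the closed convex hull of the points $\pi y^w$.*

(b) *Otherwise, for every $s>0$ there is a convex problem in which these minimizers are unique, their projections have convex hull $B$, and $P$ contains a point at distance $s$ from $B$.*

*Proof.* (a) Let $A$ be the closure of $\{y^w\mid w\in\operatorname{ext}B\}$. The continuous functions $w\mapsto\min_A\ell_w$ and $\psi$ agree on $\operatorname{ext}B$ and hence on $\partial B$. Apply Theorem 3.1 with $\varepsilon=0$.

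(b) Choose $\bar w\in\partial B$ and $\theta>0$ with $\|w-\bar w\|^2>2\theta$ for all $w\in\operatorname{ext}B$. Let $\nu$ be an outer unit normal of $B$ at $\bar w$. Let $Y$ be the convex hull of the points $(v,\frac12\|v\|^2)$, $v\in B$, and of
$$p:=\big(\bar w+s\nu,\ \tfrac12\|\bar w\|^2+s\,\bar w^\top\nu-\theta\big).$$
For $w\in B$, the function $\ell_w+\frac12\|w\|^2$ has the value $\frac12\|v-w\|^2$ at $(v,\frac12\|v\|^2)$. At $p$ it has the value
$$\tfrac12\|\bar w-w\|^2+s(\bar w-w)^\top\nu-\theta,$$
in which the middle term is nonnegative. For $w\in\operatorname{ext}B$ the unique minimizer is thus $(w,\frac12\|w\|^2)$. For $w=\bar w$ the unique minimizer is $p$, which is therefore efficient. ∎

Case (a) contains all cones with $m=2$ and the ice-cream cone in every dimension. Case (b) contains every finitely generated cone with $m\ge3$.

**3.2. Algorithm.** To obtain the set $A$ of Theorem 3.1 from few calls, we turn the parameter into a variable and penalize its distance from a point $q\in\mathbb R^d$:

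$$(\mathrm{RP}(q))\qquad \min t+\tfrac12\|a-q\|^2\quad\text{subject to}\quad a+t\,r-f(x)\in K,\quad x\in\Omega,\quad a\in H,\quad t\in\mathbb R.$$

This is a convex program if $\Omega$ is convex and $f$ is $K$-convex. The following algorithm combines Minty's parametrization [11] with the idea of Dudley [6] and of Bronshtein and Ivanov [3] of placing a net on an enclosing sphere. By Theorem 3.1, a sphere of dimension $m-2$ is enough.

ALGORITHM 3.3 (Parameter set for convex problems).

**Input:** A finite subset $N$ of the unit sphere of $\mathbb R^d$ such that every unit vector is within distance $\sqrt\varepsilon$ of $N$.

**Step 1:** For every $u\in N$ solve $(\mathrm{RP}(2u))$, obtaining $(a^u,\tau(a^u))$.

**Step 2:** For every $u\in N$ solve (2.1) with $a=a^u$, obtaining an efficient point $y^u$.

**Output:** $C:=\operatorname{conv}\{\pi y^u\mid u\in N\}$.

THEOREM 3.4. *For a convex problem the output is $\varepsilon$-sufficient and lies in $\operatorname{conv}P$. The algorithm makes $2|N|$ calls, and for $0<\varepsilon\le1$ one can take $|N|=O(\varepsilon^{-(m-2)/2})$.*

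*Proof.* Only the hypothesis of Theorem 3.1 has to be checked. Let $\bar w\in\partial B$, let $\nu$ be an outer unit normal at $\bar w$, and let $\bar y$ minimize $\ell_{\bar w}$ on $Y$. Since $\|\bar w+\pi\bar y\|\le2$, there is an $s\ge0$ such that $\bar a:=\pi\bar y+s\nu$ and $\bar q:=\bar a+\bar w$ satisfy $\|\bar q\|=2$. As $\gamma(\nu)=\bar w^\top\nu$, we have
$$\tau(\bar a)\le t(\bar y)+s\,\bar w^\top\nu=\psi(\bar w)+\bar w^\top\bar a.$$

Choose $u\in N$ with $\|2u-\bar q\|\le2\sqrt\varepsilon$, and put $a:=a^u$ and $w:=2u-a$. The point $a$ minimizes $\tau+\frac12\|\cdot-2u\|^2$, so $w$ is a subgradient of the convex function $\tau$ at $a$. Using $y^u\le_K(a,\tau(a))$, we get
$$\begin{aligned}\ell_{\bar w}(y^u)&\le\tau(a)-\bar w^\top a\le\tau(\bar a)+w^\top(a-\bar a)-\bar w^\top a\\&\le\psi(\bar w)+(w-\bar w)^\top(a-\bar a)\\&\le\psi(\bar w)+\tfrac14\|(w-\bar w)+(a-\bar a)\|^2\le\psi(\bar w)+\varepsilon.\qquad∎\end{aligned}$$

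For $m=2$ the sphere consists of two points, and we may take $\varepsilon=0$. For $m=3$, a set of $n$ equally spaced directions gives $\varepsilon=\pi^2/n^2$.

## 4. Nonconvex problems.

Without convexity, neither boundary weights nor subproblems with fewer objectives are enough.

*Example* 4.1. In the original coordinates let $K=\mathbb R^3_+$, $r=(1,1,1)^\top$, and
$$Y=\{(0,0,0),\ (1,-9,-1),\ (-9,1,-1),\ (-1,-1,1)\}.$$
All four points are efficient. For each pair of objectives, another point is strictly better than the origin in both. Hence no subproblem with fewer objectives yields the origin. The functional $y_1+y_2-2y_3$ vanishes on $r$ and is negative at the other three points. So $\pi0$ lies outside the convex hull of their projections.

**4.1. An algorithm of optimal order.** We exclude the regions that are already $\varepsilon$-dominated, as Sylva and Crema [16] do. Among the remaining points we look for one whose projection is farthest from the current parameter set.

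ALGORITHM 4.2 (Parameter set for general problems).

**Input:** $\varepsilon>0$. Compute an efficient point $y^0$ and set $j:=1$.

**Step 1:** Set $C_j:=\operatorname{conv}\{\pi y^i\mid i<j\}$ and
$$M_j:=\{y\in Y\mid t(y)+\varepsilon\le t(y^i)+\gamma(\pi y-\pi y^i)\text{ for all }i<j\}.$$
Maximize $\operatorname{dist}(\pi y,C_j)$ over $y\in M_j$. Stop if $M_j$ is empty or the maximum is $0$.

**Step 2:** Let $z^j$ be the maximizer and $u^j:=\pi z^j$. Compute an efficient point $y^j$ that solves $(\mathrm{SP}(u^j))$. Increase $j$ by one and go to Step 1.

**Output:** $C:=C_j$.

THEOREM 4.3. *For $0<\varepsilon\le1$, Algorithm 4.2 stops after $O(\varepsilon^{-(m-2)})$ calls. Its output is $\varepsilon$-sufficient and lies in $\operatorname{conv}P$.*

*Proof.* We show that the segments $I_j:=[\pi y^j,u^j]$, $j\ge1$, are well separated and that all of them meet $\partial C$.

Let $1\le i<j$, $a\in I_i$, and $a'\in I_j$. From $z^j\in M_j$ and Lemma 2.1 we get
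$$\begin{aligned}\tau(u^j)+\varepsilon\le t(z^j)+\varepsilon&\le t(y^i)+\gamma(u^j-\pi y^i)\le\tau(a)+\gamma(u^j-a)\\&\le\tau(a')+\gamma(u^j-a')+2\|a-a'\|=\tau(u^j)+2\|a-a'\|.\end{aligned}$$
Thus different segments have distance at least $\varepsilon/2$. Since they lie in the unit ball, the algorithm stops.

Next, $y^j\le_K(u^j,\tau(u^j))\le_K z^j$. Every point of $Y$ below a point of $M_j$ belongs to $M_j$, by the sublinearity of $\gamma$. Hence $y^j\in M_j$. The sets $M_j$ decrease, so $y^k\in M_j$ for all $k\ge j$. With $\delta_j:=\operatorname{dist}(u^j,C_j)>0$, the choice of $z^j$ therefore implies
$$C\subset\{a\mid\operatorname{dist}(a,C_j)\le\delta_j\}.$$
The point $u^j$ lies on the boundary of the convex set on the right, so $u^j\notin\operatorname{int}C$. As $\pi y^j\in C$, the segment $I_j$ meets $\partial C$. By Lemma 2.1(d) there are $O(\varepsilon^{-(d-1)})$ iterations, each with three calls.

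Finally, let $j$ be the last index and $y\in Y$. If $y\in M_j$, then $\pi y\in C$, and (2.2) holds with $c=\pi y$. Otherwise it holds with some $c=\pi y^i$, because $\tau(\pi y^i)=t(y^i)$. ∎

**4.2. Using only the Pascoletti–Serafini problem.** The problem in Step 1 gains a nonconvex constraint in every iteration. At the price of logarithmic factors it can be avoided.

For a cube $Q$ with side length $\delta$, let $Q'$ be the concentric cube with side length $3\delta$. The next lemma uses the familiar facts that weighted Voronoi cells are star-shaped and that large sets can be hit by random sampling.

LEMMA 4.4. *Let $G\subset\partial Q'$ be finite and nonempty, let $h_g\in\mathbb R$ for $g\in G$, and set $\phi(a):=\min_{g\in G}[h_g+\gamma(a-g)]$. For $0<\rho\le\delta$ there is a set $U\subset Q'$ of $O((\delta/\rho)^{d-1}\log(2\delta/\rho))$ points such that*
$$\max_{u\in U}\big[\phi(u)-\gamma(u-a)\big]\ge\phi(a)-2\rho\quad\text{for all }a\in Q.$$

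*Proof.* Order $G$. Let $V_g$ be the set of those $a\in Q'$ for which $g$ is the first index attaining $\phi(a)$. These sets are $\sigma$-compact and partition $Q'$. If $a\in V_g$ moves to $a'\in[g,a]$, the term with index $g$ decreases by $\gamma(a-a')$, and no other term decreases by more. Hence $[g,a]\subset V_g$.

For $x\in V_g\setminus\{g\}$, intersect $V_g$ with the ray from $g$ through $x$, and denote the closure of this intersection by $[g,u(x)]$. Every $a'$ on this segment satisfies

$$\phi(u(x))=\phi(a')+\gamma(u(x)-a').\tag{4.1}$$

Divide $Q$ into $k^d$ equal cubes, where $k=\lceil\sqrt d\,\delta/\rho\rceil$. Let $T$ be one of them; its diameter is at most $\rho$. Let $\omega_g$ be the spherical measure of the directions from $g$ to the points of $T\cap V_g$. These points have distances between $\delta$ and $3\sqrt d\,\delta$ from $g$. Polar coordinates give
$$\operatorname{vol}(T\cap V_g)\le\omega_g(3\sqrt d\,\delta)^{d-1}\rho.$$
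The sector with apex $g$, radius $\delta$, and these directions lies in $V_g$ and has volume $\omega_g\delta^d/d$. For every $x\ne g$ in it, the segment $[g,u(x)]$ meets $T$.

The sectors for different $g$ are disjoint, so their total volume is at least a constant times $(\delta/\rho)\operatorname{vol}T$. A uniformly distributed point of $Q'$ thus lies in one of them with probability at least $p:=c_d(\rho/\delta)^{d-1}$, where $c_d>0$ depends only on $d$. Take $\lceil(1+d\ln k)/p\rceil$ independent points $x$. The probability that some $T$ is missed by all their segments is at most $k^de^{-1-d\ln k}<1$. Fix a sample, containing no point of $G$, for which no $T$ is missed, and let $U$ consist of its points $u(x)$.

Given $a\in T$, choose $a'\in T$ and $u\in U$ satisfying (4.1). Then $\phi(u)-\gamma(u-a)\ge\phi(a')-\rho\ge\phi(a)-2\rho$. ∎

To *test* $Q$, choose a set $G\subset\partial Q'$ of $O((\delta/\rho)^{d-1})$ points such that every point of $\partial Q'$ is within distance $\rho$ of $G$. Solve $(\mathrm{SP}(g))$ for $g\in G$. Then determine $U$ from Lemma 4.4 with $h_g=\tau(g)$, which needs no call, and solve $(\mathrm{SP}(u))$ for $u\in U$. For each $a\in G\cup U$ compute an efficient solution $y^a$ by (2.1). Call $Q$ *occupied* if some $\pi y^a$ lies in $Q'$, and *free* otherwise.

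LEMMA 4.5. *If $Q$ is free, then every $y\in Y$ with $\pi y\in Q$ is $4\rho$-dominated by some $y^g$, $g\in G$.*

*Proof.* For $u\in U$ the segment $[\pi y^u,u]$ meets $\partial Q'$ in a point $z$. Choose $g\in G$ with $\|z-g\|\le\rho$. By Lemma 2.1,
$$\tau(u)=\tau(z)+\gamma(u-z)\ge\tau(g)+\gamma(u-g)-2\rho\ge\phi(u)-2\rho.$$
Together with Lemma 4.4 this gives
$$t(y)\ge\tau(\pi y)\ge\max_{u\in U}\big[\tau(u)-\gamma(u-\pi y)\big]\ge\phi(\pi y)-4\rho.$$
Hence $y^g\le_K(g,\tau(g))\le_K y+4\rho r$ for some $g\in G$. ∎

ALGORITHM 4.6 (Parameter set by subdivision).

**Input:** $\varepsilon>0$. Put $\delta_j:=2^{1-j}$. Let $J$ be the first index with $\delta_J\le\varepsilon/(4\sqrt d)$, and set $\rho:=\delta_J$, $\mathcal Q_0:=\{[-1,1]^d\}$, and $j:=0$.

**Step 1:** Test all cubes in $\mathcal Q_j$. Let $C_j$ be the convex hull of the projections of all efficient points computed so far. Stop if $j=J$.

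**Step 2:** Form $\mathcal Q_{j+1}$ by dividing each occupied cube of $\mathcal Q_j$ that is not contained in $C_j$ into $2^d$ equal cubes. Increase $j$ by one and go to Step 1.

**Output:** $C:=C_J$.

THEOREM 4.7. *For $0<\varepsilon\le\frac12$, Algorithm 4.6 solves $O(\varepsilon^{-(m-2)}\log^2(1/\varepsilon))$ problems, all of the form $(\mathrm{SP}(a))$ or (2.1). Its output is $\varepsilon$-sufficient and lies in $\operatorname{conv}P$.*

*Proof.* If $Q\in\mathcal Q_j$ is divided, then $Q'$ contains a point of $C_j$ and a point outside $C_j$, so it meets $\partial C_j$. Lemma 2.1(d) gives $|\mathcal Q_j|=O(\delta_j^{-(d-1)})$ for all $j$. Each level therefore needs $O(\rho^{-(d-1)}\log(1/\rho))$ calls, and there are $O(\log(1/\varepsilon))$ levels.

For $y\in Y$, follow a nested sequence of tested cubes containing $\pi y$ until a cube $Q$ is not divided. If $Q$ is free, (2.2) follows from Lemma 4.5 and $4\rho\le\varepsilon$. If $Q\subset C$, take $c=\pi y$. Otherwise $Q$ is occupied and belongs to level $J$. Then some $c\in C\cap Q'$ satisfies $\|c-\pi y\|\le2\sqrt d\,\rho$, and
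$$\tau(c)+\gamma(\pi y-c)\le\tau(\pi y)+4\sqrt d\,\rho\le t(y)+\varepsilon.\qquad∎$$

## 5. Lower bounds.

**5.1. Number of scalar problems.** We describe the examples by their image sets. Every nonempty compact $Y$ arises from smooth data as in [8]: take $f$ to be the identity and $\Omega=Y$ the zero set of a smooth function.

THEOREM 5.1. *Let $m\ge3$ and $\lambda\ge0$. Consider a method that returns a weakly $\varepsilon$-sufficient set of excess at most $\lambda$. There are constants $c,\varepsilon_0>0$, independent of the method, such that for $0<\varepsilon\le\varepsilon_0$ its worst-case number of calls is at least*

(a) *$c\,\varepsilon^{-(m-2)/2}$ if it is correct for all convex problems;*

(b) *$c\,\varepsilon^{-(m-2)}$ if it is correct for all problems and $\lambda=0$;*

(c) *$c\,\varepsilon^{-(m-2)}$ if it is correct for all problems and $K$ is finitely generated.*

*Proof.* In each case we run the method on a set $Y_0$ containing the origin. Let $C$ be its output, and let $A$ consist of the returned points and the origin. All answers remain valid for every compact $Y_1$ with $A\subset Y_1\subset Y_0$. Hence $C$ must be weakly $\varepsilon$-sufficient for every such $Y_1$ in the problem class. We show that this fails if $A$ is small. The minimal value function of $Y_1$ is denoted by $\tau_1$.

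(a) Put $\eta:=\kappa/(4+8\lambda)$ and $s_w:=\eta\,(w,\frac12\|w\|^2)$ for $w\in B$. For $w\in\partial B$ and each outer unit normal $\nu$ at $w$, put
$$p_{w,\nu}:=s_w+\tfrac12(\nu,\gamma(\nu)).$$
Let $Y_0$ be the convex hull of all these points. Its efficient points lie in $\operatorname{conv}\{s_w\mid w\in B\}$. Thus $P\subset\eta B$, and all $a\in C$ satisfy $\|a\|\le(1+2\lambda)\eta=\kappa/4$.

Define $e_w(y):=\ell_w(y)+\frac\eta2\|w\|^2$. For $w\in B$ this function is nonnegative on $Y_0$, and $e_w(p_{w,\nu})=0$. For $y\in Y_0$ and $w,w'\in B$ we have
$$0\le e_{(w+w')/2}(y)=\tfrac12\big(e_w(y)+e_{w'}(y)\big)-\tfrac\eta8\|w-w'\|^2.$$
Choose $W\subset\partial B$ with mutual distances greater than $4\sqrt{\varepsilon/\eta}$. Then each $y\in Y_0$ satisfies $e_w(y)\le2\varepsilon$ for at most one $w\in W$. The metric projection onto the ball of radius $\kappa$ maps $\partial B$ onto its sphere and is 1-Lipschitz. So $|W|$ can be taken of order $\varepsilon^{-(d-1)/2}$.

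Suppose $|A|<|W|$. Then some $w\in W$ has $e_w>2\varepsilon$ on $A$. Fix $p=p_{w,\nu}$ and let $Y_1:=\operatorname{conv}(A\cup\{p\})$. Let $y=\theta p+(1-\theta)y'$, with $y'\in\operatorname{conv}A$, solve $(\mathrm{SP}(a))$ for $Y_1$ and some $a\in C$. Since $t\ge0$ on $Y_0$, $t(p)\ge\kappa/2$, and $0\in Y_1$,
$$\theta\kappa/2\le t(y)\le\tau_1(a)\le\|a\|\le\kappa/4.$$
Hence $\theta\le\frac12$ and $e_w(y)>\varepsilon=e_w(p+\varepsilon r)$. So $y$ does not $\varepsilon$-dominate $p$, and $C$ is not weakly $\varepsilon$-sufficient for $Y_1$.

(b) Let $s:=1/(2\sqrt d)$, $D:=[-s,0]\times[-s,s]^{d-1}$, $F:=\{a\in D\mid a_1=0\}$, and $L:=3/\kappa$. Choose $v$ maximizing $v_1$ subject to $\gamma(v)=1$. Then $0<v_1\le1/\kappa$, and $\gamma(a)\ge a_1/v_1$ for all $a$. Define
$$p_z:=(z+L\varepsilon v,\ L\varepsilon)\quad(z\in F),\qquad Y_0:=(D\times\{0\})\cup\{p_z\mid z\in F\}.$$
Assumption 2 holds for small $\varepsilon$. Since $(z,0)\le_K p_z$, we have $P=D$ and thus $C\subset D$.

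If $y\in Y_0$ $\varepsilon$-dominates $p_z$, then $\|\pi y-\pi p_z\|\le(L+1)\varepsilon/\kappa$. Unless $|A|$ is at least a constant times $\varepsilon^{-(d-1)}$, some $p_z$ is therefore not $\varepsilon$-dominated by any point of $A$. Set
$$D^-:=\{a\in D\mid a_1\le-2\varepsilon/\kappa\},\qquad Y_1:=A\cup\{p_z\}\cup(D^-\times\{0\}).$$
For $a\in D^-$ we have $\gamma(\pi p_z-a)\ge(L+2)\varepsilon$. Hence the only point of $Y_1$ that $\varepsilon$-dominates $p_z$ is $p_z$ itself. But for small $\varepsilon$ we have $\tau_1\le2\varepsilon/\kappa<t(p_z)$ on $D$, so $p_z$ solves no problem with a parameter in $C$.

(c) Now $B$ is a polytope. Choose a facet with outer unit normal $\nu$, and in it a $(d-1)$-dimensional ball with center $w$ and radius $\kappa'>0$. With $a^\perp$ denoting the component of $a$ orthogonal to $\nu$,

$$\gamma(a)\ge w^\top a+\kappa'\|a^\perp\|.\tag{5.1}$$

Put $\eta:=\kappa/(5+5\lambda)$. Let $Y_0$ consist of the points
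$$s_z:=(z,w^\top z),\qquad p_z:=s_z+\tfrac12(\nu,w^\top\nu)\qquad(z\perp\nu,\ \|z\|\le\eta).$$
Since $\gamma(\nu)=w^\top\nu$, we have $s_z\le_K p_z$. Thus $P$ lies in the ball of radius $\eta$, and $C$ lies in the ball of radius $(1+2\lambda)\eta$.

The functional $\ell_w$ vanishes on $Y_0$. By (5.1), a point $y\in Y_0$ can $\varepsilon$-dominate $p_z$ only if $\|(\pi y)^\perp-z\|\le\varepsilon/\kappa'$. Unless $|A|$ is at least a constant times $\varepsilon^{-(d-1)}$, some $p_z$ is not $\varepsilon$-dominated by any point of $A$. For $Y_1:=A\cup\{p_z\}$ and $a\in C$ we then have
$$\tau_1(a)\le(1+2\lambda)\eta<\kappa/2-\eta\le t(p_z),$$
and we conclude as in (b). ∎

The set $Y_0$ in part (a) does not depend on $\varepsilon$. Hence, for $m\ge3$ and any of our cones, no method that always stops after finitely many calls finds a 0-sufficient set of bounded excess for all convex problems.

**5.2. Linear problems.** Access to the formulas does not remove the difficulty of high accuracy. The reduction below is close to known hardness results for quadratic programs with one negative eigenvalue [14] and for parametric flows [5]. It uses the approximation of a parabola by iterated tent maps from [18].

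THEOREM 5.2. *Let $K=\mathbb R^3_+$, $r=(1,1,1)^\top$, and $H=r^\perp$, and fix $\lambda\ge0$. Consider linear problems with rational data and a bounded feasible set. Unless P = NP, no algorithm computes a weakly $\varepsilon$-sufficient polytope of excess at most $\lambda$, given by points or by inequalities, in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* Let $T(\xi):=\min\{2\xi,2-2\xi\}$ and $g(\xi):=\xi-\xi^2$. Define the polytope and the linear function
$$X_N:=\{(x_0,\dots,x_N)\in[0,1]^{N+1}\mid x_i\le T(x_{i-1}),\ i=1,\dots,N\},\qquad F_N(x):=x_0-\sum_{i=1}^N4^{-i}x_i.$$
Put $s_i:=T(x_{i-1})-x_i$. From $4g=2T-T^2$ we get $4g(x_{i-1})\ge x_i+g(x_i)+s_i^2$ on $X_N$, with equality if $s_i=0$. Summation yields

$$F_N(x)-x_0^2\ge\sum_{i=1}^N4^{-i}s_i^2+4^{-N}g(x_N)\ge0,\tag{5.2}$$

where the first inequality is an equality if all $s_i$ vanish.

Take a 3-SAT formula with $n$ variables and exactly three literals per clause, and set $N:=3n$. Give the $k$th variable the value $x_{3k-3}$ and its negation the value $1-x_{3k-3}$. Define $X'\subset X_N$ by requiring $x_{3k-2}\le\frac14$ for all $k$, and a sum of at least $\frac78$ for the literal values in each clause. This set is nonempty: take $x_{3k-2}=\frac14$ and all other coordinates $\frac12$. Put $\eta:=4^{-N}/32$.

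Suppose the formula has a satisfying assignment. Start from $x_N=0$ and go backwards, setting $x_{3k-1}=x_{3k}/2$ and $x_{3k-2}=x_{3k}/4$. Set $x_{3k-3}=1-x_{3k}/8$ if the $k$th variable is true, and $x_{3k-3}=x_{3k}/8$ otherwise. This gives a point $x^*\in X'$ with all $s_i=0$ and $F_N(x^*)=(x_0^*)^2$.

Conversely, let $x\in X'$ have all $s_i\le\frac14$. Then every $x_{3k-3}$ lies in $[0,\frac14]\cup[\frac34,1]$, and rounding satisfies all clauses. For an unsatisfiable formula, (5.2) therefore gives $F_N(x)\ge x_0^2+2\eta$ on $X'$.

With $L:=\lceil8+16\lambda\rceil$ and $\varepsilon:=\eta/6$, let $Y$ be the convex hull of
$$Y^0:=\{(-x_0,F_{N+2}(x),0)\mid x\in X_{N+2}\}\quad\text{and}\quad Y^1:=\{(-x_0,F_N(x)-\eta,L)\mid x\in X'\}.$$
Homogenizing the two systems of inequalities, as in [2], represents $Y$ as the image set of a linear problem of polynomial size. By (5.2), for every $x_0\in[0,1]$ the set $Y^0$ contains a point $(-x_0,y_2,0)$ with $y_2\le x_0^2+\eta/2$.

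If the formula is unsatisfiable, every point of $Y^1$ is thus dominated by a point of $Y^0$. All efficient points then lie in $Y^0\subset[-1,0]\times[0,1]\times\{0\}$. Every point $a$ of a set of excess at most $\lambda$ satisfies $\|a\|_\infty\le\sqrt2\,(1+2\lambda)<L/4$.

If the formula is satisfiable, let $y^*\in Y^1$ be the image of $x^*$. The $K$-monotone affine function $\chi(y):=2x_0^*y_1+y_2+(x_0^*)^2$ is nonnegative on $Y^0$, at least $-\eta$ on $Y^1$, and equal to $-\eta$ at $y^*$. A point $y\in Y$ that $\varepsilon$-dominates $y^*$ has $\chi(y)\le-\eta+3\varepsilon=-\eta/2$, and hence $y_3\ge L/2$. Since $0\in Y$, any solution $y$ of $(\mathrm{SP}(a))$ satisfies $y_3\le a_3+\tau(a)\le2\|a\|_\infty$. Every weakly $\varepsilon$-sufficient set therefore contains a point with $\|a\|_\infty\ge L/4$.

Maximizing $\|a\|_\infty$ over the output takes six linear programs and decides satisfiability. ∎

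## 6. Outlook.

The restriction of the parameter set in [8, Theorem 3.3] is the case $m=2$ of a general rule: locating the parameters costs as much as an approximation problem with one objective fewer. The sets computed here can take the place of the enclosing box in a subsequent parameter control with an interior direction, at a loss of at most $\varepsilon r$ in the sense of dominance.

Our bounds count globally solved scalar problems, with $m$ and $K$ fixed. They do not cover directions on the boundary of $K$, such as the one that gives the $\varepsilon$-constraint method. We do not know whether the logarithmic factors in Theorem 4.7 are necessary when only $(\mathrm{SP}(a))$ and (2.1) are used. For nonconvex problems with a positive excess, the optimal order also remains open for cones that are not finitely generated.
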